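\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}
\title{Essential tensors and the solvability of\\ tensor absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
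\maketitle

\begin{abstract}
We study the \emph{tensor absolute value equations} (TAVEs) $\cA x^{p-1}+\cB|x|^{q-1}=b$ in $\R^n$. Ling, Yan, He and Qi proved that the solution set is nonempty and compact for all $\cB$ and $b$ if $p$ is even, $p>q$, and $\cA$ is an ${\rm H}^+$-tensor. We first obtain this conclusion for orders of both parities and for a larger class, the \emph{essential} tensors, which contains open sets of tensors of Brouwer degree zero. We then prove converses. For even $p$, the conclusion holds only for essential tensors. For odd $p$, a tensor is essential if and only if the conclusion holds for it and for all its direct sums with copies of one fixed two-dimensional tensor. If $n\ge4$, direct sums may be replaced by multiplication by powers of $\|x\|^2$. Finally, we give an existence theorem for the case $p<q$, which those authors left open.
\end{abstract}

\noindent\textbf{Keywords} Tensor absolute value equations $\cdot$ Essential tensor $\cdot$ ${\rm H}^+$-tensor $\cdot$ Topological degree $\cdot$ Obstruction theory

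\section{Introduction}\label{sec:intro}
An \emph{absolute value equation} has the form
\[
Ax+B|x|=b,
\]
where $A$ and $B$ are real matrices and $|x|$ is taken componentwise. Its solvability was investigated by Rohn \cite{R04} and by Mangasarian and Meyer \cite{MM06}, and its close relation to linear complementarity has produced a large literature, surveyed in \cite{H24}.

The multilinear version is the system of \emph{tensor absolute value equations} (TAVEs)
\begin{equation}\label{tave}
\cA x^{p-1}+\cB|x|^{q-1}=b,\qquad \cA\in\T_{p,n},\quad \cB\in\T_{q,n},\quad b\in\R^n.
\end{equation}
Here $p,q\ge2$, $\T_{p,n}$ is the space of real tensors of order $p$ and dimension $n$, and
\[
(\cA x^{p-1})_i=\sum_{i_2,\dots,i_p=1}^n a_{ii_2\dots i_p}x_{i_2}\cdots x_{i_p}.
\]
We write $\SOL(\cA,\cB,b)$ for the solution set of \eqref{tave}. We call $\cA$ \emph{$q$-solvable} if this set is nonempty and compact for every $\cB\in\T_{q,n}$ and every $b\in\R^n$.

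Du et al.\ \cite{DZCQ18} treated the case in which $p=q$ and $-\cB$ is the unit tensor $\cI$. The general system is due to Ling, Yan, He and Qi \cite{LYHQ}. Their main result \cite[Theorem 3.4]{LYHQ} says that $\cA$ is $q$-solvable if $p$ is even, $p>q$, and $\cA$ is an ${\rm H}^+$-tensor, that is, $(\cA+t\cI)x^{p-1}\ne0$ for all $x\ne0$ and $t\ge0$. They also gave two existence theorems for $p=q$ even, and raised the problem of the case $p<q$. For later work on TAVEs, see \cite{BNM22,JL21,ZLF23}. Yan et al.\ \cite{YLLH} proved a parallel theorem for polynomial systems whose leading tensor has no nonpositive Z-eigenvalue.

The main theorems of \cite{LYHQ,YLLH} are instances of the degree principle for weakly homogeneous maps (see Gowda and Sossa \cite{GS19}): if the leading term vanishes only at the origin and has nonzero Brouwer degree, then the solution set is nonempty and compact under every continuous perturbation of lower order. This is the most general earlier criterion for $q$-solvability that we know. Together with Borsuk's theorem it settles the case of even $p>q$, and we claim no novelty for that deduction. It gives nothing when $p>q$ and both $p$ and $n$ are odd, or when $p<q$, because the degree of the leading term is then zero whenever it is defined.

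In this paper, we go beyond the degree principle by using the fact that the perturbation in \eqref{tave} depends on $|x|$ only. First, we define essential tensors and show that they are $q$-solvable for all $q<p$. They include all tensors of nonzero degree, and they contain a nonempty open set for every $p\ge2$ and $n\ge2$. Then, in our main result (Theorem \ref{thm:main}), we show that for odd $p$ they form the largest class of $q$-solvable tensors that is closed under direct sums with a certain two-dimensional tensor. For $n\ge4$ we prove a second converse, which raises the order and keeps the dimension. Example \ref{ex:sharp} shows that some such enlargement is unavoidable. Finally, we prove an existence theorem that applies to $p<q$. For every $n\ge2$ and $q\ge2n^3+2$, it yields an open set of tensors $\cB$ for which \eqref{tave} is solvable for all $\cA$ of lower order and all $b$.

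Several ideas come from elsewhere. Detecting zeros by maps that are not null-homotopic is classical, and Franek and Kr\v{c}\'al \cite{FK15} give an exact criterion of this kind when all continuous perturbations of a given size are allowed. The mod 2 degree of a quadratic map on projective space appears in Vassiliev \cite{V14}. Our converses use the cochain method of obstruction theory \cite[Chapter 8]{S66} and an approximation argument from the theory of neural networks \cite{C89,P99}. Their difficulty is that the unsolvable system must have the special form \eqref{tave}. The construction in Proposition \ref{prop:grid} is modelled on Khovanskii's polynomial vector fields of large index \cite{K79}.

Section \ref{sec:prelim} introduces essential tensors and gives tests and examples. Section \ref{sec:exist} contains the existence theorem for $p>q$, and Section \ref{sec:nec} its converses. Section \ref{sec:orthant} deals with nonnegative solutions and the case $p<q$. Section \ref{sec:concl} lists the remaining questions.

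\medskip
\noindent\textbf{Notation.} The norm is Euclidean, $S^{n-1}$ is the unit sphere, $\Delta=S^{n-1}\cap\R^n_+$, $I=[0,1]$, and $\be_1,\dots,\be_n$ is the standard basis. We put $x^{[s]}=(x_1^s,\dots,x_n^s)^\top$, $s_+=\max\{s,0\}$, and $d=p-1$ throughout. Every homogeneous polynomial map $\R^n\to\R^n$ of degree $d$ has the form $x\mapsto\cA x^d$, and we often define a tensor by its map. If $Q$ is an oriented closed topological $n$-ball and $G:Q\to\R^n$ is continuous with no zero on $\partial Q$, then $\deg(G,Q)$ is its Brouwer degree at $0$. Homology and cohomology have integer coefficients.

\section{Preliminaries}\label{sec:prelim}
We start with two standard results, and then introduce the class of tensors studied below.

\begin{theorem}[Hopf; see {\cite[Section 8.1]{S66}, \cite[\S7]{M65}}]\label{thm:hopf}
Let $X$ be a finite cell complex of dimension $m\ge1$. A continuous map $X\to S^m$ is null-homotopic if and only if it induces zero on $H^m$. If $X$ is a closed connected manifold, this means that the degree vanishes when $X$ is orientable, and that the mod $2$ degree vanishes when it is not.
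\end{theorem}

\begin{theorem}[{\cite[Theorems 9.2.1 and 9.3.2]{BCR}}]\label{thm:sa}
{\rm(i)} A compact semialgebraic set has a finite semialgebraic triangulation in which each of finitely many given semialgebraic subsets is a union of open simplices.

{\rm(ii)} If $\pi:E\to X$ is continuous and semialgebraic, then $X$ has a finite semialgebraic partition such that $\pi$ is a semialgebraically trivial bundle over each part.
\end{theorem}

By (ii), almost all fibres of a continuous semialgebraic map $E\to\R^n$ have dimension at most $\dim E-n$. We shall also use the fact that a continuous map from an oriented $n$-sphere to $\R^n$ has total degree zero.

\begin{definition}
A tensor $\cA\in\T_{p,n}$ is \emph{nonsingular} if $\cA x^d\ne0$ for all real $x\ne0$. In that case $\deg\cA$ denotes the degree of $x\mapsto\cA x^d$ on the unit ball.
\end{definition}

\begin{definition}\label{def:ess}
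The \emph{folded graph} of $\cA\in\T_{p,n}$ is
\[
\Gamma(\cA)=\{(|u|,\cA u^d):u\in S^{n-1}\}\subset\Delta\times\R^n.
\]
We say that $\cA$ is \emph{essential} if it is nonsingular and the map
\[
\gamma_{\cA}:\Gamma(\cA)\to S^{n-1},\qquad \gamma_{\cA}(y,z)=z/\|z\|,
\]
is not homotopic to a constant.
\end{definition}

The set $\Gamma(\cA)$ is the union of the graphs over $\Delta$ of the $2^n$ maps $y\mapsto\cA(Dy)^d$, where $D$ is a diagonal matrix with diagonal entries $\pm1$. It is compact and semialgebraic of dimension $n-1$, and hence a finite polyhedron. For almost all tensors, Definition \ref{def:ess} can be tested on the solutions of a single equation.

\begin{proposition}\label{prop:tests}
Let $\cA\in\T_{p,n}$ be nonsingular, and let $v\ne0$ be a regular value of $x\mapsto\cA x^d$.
\begin{enumerate}
\item[\rm(i)] If $\deg\cA\ne0$, then $\cA$ is essential. This is always the case when $p$ is even.
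\item[\rm(ii)] If $p$ is odd, $n\ge2$, and the number of real solutions of $\cA x^d=v$ is congruent to $2$ modulo $4$, then $\cA$ is essential.
\item[\rm(iii)] Let $p$ be odd and $n\ge2$. Outside a set of tensors of measure zero, the condition in {\rm(i)} is also necessary when $n$ is even, and the condition in {\rm(ii)} is also necessary when $n$ is odd.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\varphi(u)=\cA u^d/\|\cA u^d\|$ on $S^{n-1}$ factors through $\gamma_\cA$. If $\gamma_\cA$ is null-homotopic, then so is $\varphi$, and $\deg\cA=0$. For even $p$ the map $\varphi$ is odd, and Borsuk's theorem states that an odd map has odd degree. This proves (i).

For odd $p$, the map $\varphi$ descends to $\bar\varphi:\RP^{n-1}\to S^{n-1}$. We have $\bar\varphi=\gamma_\cA\circ\iota$, where $\iota(\pm u)=(|u|,\cA u^d)$. By homogeneity, $v/\|v\|$ is a regular value of $\bar\varphi$, and its preimages correspond to the pairs $\pm x$ of solutions of $\cA x^d=v$. The condition in (ii) therefore says that $\bar\varphi$ has nonzero mod 2 degree. This proves (ii).

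For unit vectors $u'\ne\pm u$, some form of degree $d$ vanishes at $u$ but not at $u'$. Hence $\cA u^d=\cA(u')^d$ imposes $n$ independent linear conditions on $\cA$. The pairs of unit vectors with $|u|=|u'|$ form a semialgebraic set of dimension $n-1$. So $\iota$ is injective for all $\cA$ outside a semialgebraic set of positive codimension, and it is then a homeomorphism onto $\Gamma(\cA)$. Now $\RP^{n-1}$ is orientable exactly when $n$ is even, and in that case $\deg\cA=\pm2\deg\bar\varphi$. Theorem \ref{thm:hopf} gives (iii).
\end{proof}

In odd order the unit tensor is of no use, since $\cI x^d\ge0$. The following tensor takes its place.

\begin{example}\label{ex:L}
Let $p$ be odd and $n\ge2$. Write $x=(x_1,\bar x)$ and define $\cL_n\in\T_{p,n}$ by
\[
\cL_nx^d=\|x\|^{d-2}\bigl(x_1^2-\|\bar x\|^2,\ 2x_1\bar x\bigr).
\]
Then $\|\cL_nx^d\|=\|x\|^d$. The solutions of $\cL_nx^d=\be_1$ are $\pm\be_1$, with Jacobian matrices $\pm{\rm diag}(d,2,\dots,2)$. So $\cL_n$ is essential by Proposition \ref{prop:tests}(ii). By homotopy invariance of the mod 2 degree on $\RP^{n-1}$, so is every $\cA$ such that
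\[
(\cA+t\cL_n)x^d\ne0\qquad\text{for all }x\ne0,\ t\ge0.
\]
This odd order analogue of the ${\rm H}^+$ condition holds in a neighbourhood of $\cL_n$. If $n$ is odd, all these tensors have $\deg\cA=0$, because $\cA(-x)^d=\cA x^d$ and $x\mapsto-x$ reverses orientation.
\end{example}

\begin{definition}
Let $p$ be odd, $\cA\in\T_{p,n}$ and $k\ge0$. The \emph{direct sum} of $\cA$ with $\cC\in\T_{p,n'}$ is given by $(\cA\oplus\cC)(x,x')^d=(\cA x^d,\cC(x')^d)$. We write $\cA\oplus k\cL_2\in\T_{p,n+2k}$ for the direct sum of $\cA$ with $k$ copies of $\cL_2$. The $k$-th \emph{lift} $\cA^{\langle k\rangle}\in\T_{p+2k,n}$ is given by $\cA^{\langle k\rangle}x^{d+2k}=\|x\|^{2k}\cA x^d$.
\end{definition}

\begin{proposition}\label{prop:stable}
Let $p$ be odd and $k\ge0$. If one of the tensors $\cA$, $\cA\oplus k\cL_2$, $\cA^{\langle k\rangle}$ is essential, then all three are.
\end{proposition}

\begin{proof}
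The three tensors are nonsingular simultaneously, and $\Gamma(\cA^{\langle k\rangle})=\Gamma(\cA)$. It remains to compare a nonsingular $\cA$ with $\cA\oplus\cL_2$. The points of $\Gamma(\cA\oplus\cL_2)$ are
\[
\bigl((cy,sy'),(c^dz,s^dz')\bigr),\qquad (y,z)\in\Gamma(\cA),\quad (y',z')\in\Gamma(\cL_2),\quad c,s\ge0,\quad c^2+s^2=1.
\]
Thus this set is the join $\Gamma(\cA)*\Gamma(\cL_2)$. The segment from $(c^dz,s^dz')$ to $(cz/\|z\|,sz'/\|z'\|)$ avoids $0$, so $\gamma_{\cA\oplus\cL_2}$ is homotopic to $\gamma_\cA*\gamma_{\cL_2}$.

On the unit circle, $\cL_2$ acts as complex squaring. Hence $\cL_2u^d$ determines $\pm u$, and $\gamma_{\cL_2}$ is a homeomorphism onto $S^1$. It follows that $\gamma_\cA*\gamma_{\cL_2}$ is the double suspension of $\gamma_\cA$. If $\gamma_\cA$ is null-homotopic, so is its double suspension. If it is not, then $n\ge2$, since $\Gamma(\cA)$ is a point for $n=1$. By Theorem \ref{thm:hopf}, $\gamma_\cA$ is nonzero on $H^{n-1}$, so its double suspension is nonzero on $H^{n+1}$.
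\end{proof}

For instance, $\cL_3\oplus\cL_2$ is essential. It has degree zero and a regular value with four preimages, so neither test in Proposition \ref{prop:tests} detects it.

\section{Existence of solutions for essential tensors}\label{sec:exist}
The folded graph was defined so that any system \eqref{tave} without solutions produces a null-homotopy on it.

\begin{theorem}\label{thm:exist}
Let $\cA\in\T_{p,n}$ be essential. Let $g:\R^n_+\to\R^n$ be continuous with $\|g(y)\|=o(\|y\|^d)$ as $\|y\|\to\infty$. Then, for every $b\in\R^n$, the equation $\cA x^d+g(|x|)=b$ has a nonempty compact solution set. In particular, $\cA$ is $q$-solvable for every $q$ with $2\le q<p$.
\end{theorem}

\begin{proof}
Put $F(x)=\cA x^d+g(|x|)-b$. For $u\in S^{n-1}$, $(y,z)=(|u|,\cA u^d)$ and $r\ge0$, we have
\begin{equation}\label{polar}
F(ru)=r^dz+g(ry)-b.
\end{equation}
Since $\|z\|$ is bounded away from zero on $\Gamma(\cA)$, there is $R>0$ with $\|g(ry)-b\|<r^d\|z\|$ for all $r\ge R$ and $(y,z)\in\Gamma(\cA)$. So the zero set of $F$ is compact.

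Suppose that it is empty. Then the right side of \eqref{polar}, for $0\le r\le R$, is a homotopy of maps $\Gamma(\cA)\to\R^n\setminus\{0\}$. It is constant at $r=0$. At $r=R$ it is joined to $(y,z)\mapsto R^dz$ by segments that avoid $0$. Hence $\gamma_\cA$ is null-homotopic, a contradiction.
\end{proof}

If $\cA$ is singular, then $\SOL(\cA,0,0)$ contains a line, so $\cA$ is not $q$-solvable. With Proposition \ref{prop:tests}(i), this gives the complete answer in even order. It contains \cite[Theorem 3.4]{LYHQ}, as ${\rm H}^+$-tensors are nonsingular.

\begin{corollary}\label{cor:even}
Let $p>q\ge2$ with $p$ even. For $\cA\in\T_{p,n}$, the properties of being $q$-solvable, essential and nonsingular are equivalent.
\end{corollary}

In odd order, Theorem \ref{thm:exist} cannot follow from any result that allows arbitrary terms of lower order, as the next example shows.

\begin{example}
The system
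\[
x_1^2-x_2^2-x_3^2=-1,\qquad 2x_1x_2-x_3=0,\qquad 2x_1x_3+x_2=0
\]
has the form $\cL_3x^2+Bx=b$. Its last two equations are linear in $(x_2,x_3)$ with determinant $4x_1^2+1$. They force $x_2=x_3=0$, so there is no solution. In contrast, $\cL_3x^2+B|x|=b$ is solvable for every matrix $B$ and every $b$.
\end{example}

\begin{remark}
The same proof applies to $p=q$. Here $\cA(ru)^d+\cB|ru|^d=r^d\psi(y,z)$ with $\psi(y,z)=z+\cB y^d$. So $\SOL(\cA,\cB,b)$ is nonempty and compact for all $b$ whenever $\psi$ maps $\Gamma(\cA)$ into $\R^n\setminus\{0\}$ and is not null-homotopic there. This covers \cite[Theorem 3.5]{LYHQ}, whose hypothesis gives $\cA x^d+\cB|x|^d$ degree one. It also covers every essential $\cA$, of either parity, such that $\cA x^d+t\cB|x|^d\ne0$ for $x\ne0$ and $t\in I$. The latter case includes \cite[Theorem 3.6]{LYHQ}.
\end{remark}

\section{Necessity of the condition}\label{sec:nec}
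In this section, we turn a null-homotopy of $\gamma_\cA$ into an unsolvable system of TAVEs. The main step is to replace an arbitrary null-homotopy by one that is quadratic in the time variable and whose middle coefficient depends on $y$ only.

Given $b\ne0$, define for $z\ne0$
\[
h(z,w,t)=t^2z+t(1-t)w-(1-t)^2b,\qquad C(z)=\{b/s-sz:s>0\}.
\]
At $t=0$ and $t=1$ the values of $h$ are $-b$ and $z$, whatever $w$ is. For $0<t<1$ and $s=t/(1-t)$,
\begin{equation}\label{factor}
h(z,w,t)=t(1-t)\bigl(w-(b/s-sz)\bigr).
\end{equation}
Hence $w\notin C(z)$ if and only if $h(z,w,\cdot)$ has no zero on $I$. This is an open condition on $(z,w)$.

If $z\notin\R b$, then $C(z)$ is a branch of a hyperbola. Let $Q$ be an oriented closed $(n-1)$-ball, and let $\lambda:Q\to\R^n$ be continuous with $\lambda(\partial Q)\cap C(z)=\emptyset$. By \eqref{factor}, the degree of
\begin{equation}\label{link}
(\xi,t)\mapsto h(z,\lambda(\xi),t)\qquad\text{on }Q\times I
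\end{equation}
is, for a suitable orientation of $C(z)$, the intersection number of $\lambda$ with $C(z)$. In other words, it is the \emph{linking number} of $\lambda|_{\partial Q}$ with $C(z)$.

\begin{lemma}\label{lem:link}
Let $n\ge4$, and let $z_1,\dots,z_k\notin\R b$ be such that the curves $C(z_i)$ are pairwise disjoint. Then the complement $W$ of their union is simply connected, and the $k$ linking numbers define an isomorphism $\pi_{n-2}(W)\to\Z^k$.
\end{lemma}

\begin{proof}
The union $C$ is a properly embedded smooth submanifold of codimension $n-1\ge3$. So $W$ is simply connected by general position. The exact sequence of the pair and the Thom isomorphism give
\[
\widetilde H_i(W)\cong H_{i+1}(\R^n,W)\cong H_{i-n+2}(C).
\]
This group is zero for $i<n-2$. For $i=n-2$ it is $\Z^k$, with the linking numbers as coordinates. The Hurewicz theorem gives $\pi_{n-2}(W)\cong H_{n-2}(W)$.
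\end{proof}

\begin{proposition}\label{prop:key}
Let $n\ge4$, and let $\cA\in\T_{p,n}$ be nonsingular but not essential. For almost every $b\in\R^n$ there is a continuous $w:\Delta\to\R^n$ such that
\[
G_w(y,z,t):=h(z,w(y),t)\ne0\qquad\text{for all }(y,z)\in\Gamma(\cA),\ t\in I.
\]
\end{proposition}

\begin{proof}
Write $\Gamma=\Gamma(\cA)$, and let $f_1,\dots,f_{2^n}:\Delta\to\R^n\setminus\{0\}$ be the maps $y\mapsto\cA(Dy)^d$ whose graphs cover $\Gamma$. For $b\ne0$ put
\[
E_y=\R^n\setminus\bigcup_iC(f_i(y)),\qquad E=\{(y,w):y\in\Delta,\ w\in E_y\}.
\]
The set $E$ is semialgebraic and open in $\Delta\times\R^n$. We must find a continuous $w$ with $w(y)\in E_y$ for all $y$.

\smallskip
\emph{Step 1: choice of $b$ and of a cell structure.}
Let $Y$ be the set of $y\in\Delta$ such that $f_i(y)\in\R b$ for some $i$, or $C(f_i(y))$ meets $C(f_j(y))$ for some $i,j$ with $f_i(y)\ne f_j(y)$. In the first case $b=sf_i(y)$ for some $s\in\R$. In the second case
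\[
b=\frac{sf_i(y)-s'f_j(y)}{1/s-1/s'}\qquad\text{for some }s,s'>0\text{ with }s\ne s'.
\]
The right sides are continuous semialgebraic maps of $(y,s)$ and $(y,s,s')$, defined on sets of dimensions $n$ and $n+1$. For almost every $b$ their fibres over $b$ have dimension at most one. Fix such a $b\ne0$. Then $\dim Y\le1<n-2$.

By Theorem \ref{thm:sa}, we can triangulate $\Delta$ so that $Y$ and all the sets $\{f_i=f_j\}$ are unions of open simplices, and so that $E\to\Delta$ is a trivial bundle over each open simplex. On each simplex we use the affine coordinates given by the triangulation. Open simplices of dimension $n-2$ or $n-1$ miss $Y$, so Lemma \ref{lem:link} applies to $E_y$ at all their points.

On an open simplex, two of the maps $f_i$ either agree everywhere or differ everywhere. Therefore the distinct graphs of the $f_i$ over open simplices are the cells of a cell structure on $\Gamma$. Each closed cell projects homeomorphically onto a closed simplex. We fix orientations of all cells.

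\smallskip
\emph{Step 2: the obstruction is a coboundary.}
Let $X$ be the $(n-2)$-skeleton of $\Delta$. Call a continuous $w:\Delta\to\R^n$ \emph{admissible} if $w(y)\in E_y$ for all $y\in X$. The union of the curves $C(f_i(y))$ with $y\in X$ is semialgebraic of dimension at most $n-1$, so some constant map is admissible. For an admissible $w$, define a cellular cochain $o_w\in C^{n-1}(\Gamma)$ by
\[
o_w(\sigma)=\deg(G_w,\bar\sigma\times I)\qquad\text{for each $(n-1)$-cell }\sigma.
\]

Let $P=\Gamma\times I$ and $P_0=\Gamma\times\{0,1\}$. Let $P_1=P_0\cup(\Gamma^{(n-2)}\times I)$ be the $(n-1)$-skeleton of $P$. The map $G_w$ has no zero on $P_1$. If $\omega$ is the standard generator of $H^n(\R^n,\R^n\setminus\{0\})$, then $o_w$ is the element $G_w^*\omega$ of $H^n(P,P_1)\cong C^{n-1}(\Gamma)$. Its cohomology class is the image of this element in $H^n(P,P_0)\cong H^{n-1}(\Gamma)$.

On the two ends of $P$, the map $G_w$ equals $-b$ and $z$. Since $\cA$ is not essential and $\R^n\setminus\{0\}$ is connected, $G_w|_{P_0}$ extends to a map $G:P\to\R^n\setminus\{0\}$. The linear homotopy from $G_w$ to $G$ is constant on $P_0$. Hence $G_w^*\omega=G^*\omega=0$ in $H^n(P,P_0)$, and $o_w$ is a coboundary.

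\smallskip
\emph{Step 3: the obstruction can be made zero.}
Let $\tau$ be an $(n-2)$-cell of $\Gamma$, let $\tau^*$ be its indicator cochain, and let $\kappa\in\Z$. We construct an admissible $w'$ with
\begin{equation}\label{move}
o_{w'}=o_w\pm\kappa\,\delta\tau^*,
\end{equation}
where $\delta$ is the coboundary operator and the sign does not depend on $\kappa$.

Let $\rho$ be the open simplex under $\tau$, let $y_0\in\rho$, and let $U$ be the closed unit ball of $\R^{n-2}$. The cells over $\rho$ correspond bijectively to the curves removed in $E_{y_0}$. By Lemma \ref{lem:link}, there is a continuous $\mu:U\to\R^n$ with the following properties: $\mu=0$ on $\partial U$, the map $w(y_0)+\mu$ takes values in $E_{y_0}$, and the sphere it represents has linking number $\kappa$ with the curve of $\tau$ and $0$ with the other curves. For small $\varepsilon>0$ set
\[
w'(y_0+\varepsilon\xi)=w(y_0+\varepsilon\xi)+\mu(\xi)\qquad(\xi\in U).
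\]
Put $w'=w$ on the rest of $X$, and extend $w'$ continuously to $\Delta$. Since $E$ is open and $U$ is compact, $w'$ is admissible for small $\varepsilon$.

Consider $\widehat G=(1-\theta)G_w+\theta G_{w'}$ on $\Gamma\times I^2$, where $(\theta,t)\in I^2$. For every $(n-2)$-cell $\tau'$, the map $\widehat G$ has no zero on $\partial(\bar\tau'\times I^2)$, because $w$ and $w'$ are admissible and agree on the $(n-3)$-skeleton. Put $a(\tau')=\deg(\widehat G,\bar\tau'\times I^2)$.

If $\tau'$ does not lie over $\rho$, then $\widehat G$ has no zero on $\bar\tau'\times I^2$, and $a(\tau')=0$. If $\tau'$ lies over $\rho$ and contains $(y_0,z')$, then all its zeros there lie over $y_0+\varepsilon U$. In the variables $(\xi,\theta,t)\in U\times I^2$, the map $\widehat G$ converges uniformly, as $\varepsilon\to0$, to
\[
h\bigl(z',w(y_0)+\theta\mu(\xi),t\bigr).
\]
This limit has no zero on $\partial(U\times I^2)$. By \eqref{link} with $Q=U\times I$, its degree is, up to a fixed sign, the linking number of $w(y_0)+\mu$ with $C(z')$. Thus $a=\pm\kappa\tau^*$ for small $\varepsilon$.

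Now let $\sigma$ be an $(n-1)$-cell. The total degree of $\widehat G$ on the $n$-sphere $\partial(\bar\sigma\times I^2)$ is zero. The faces $t=0,1$ contain no zeros. The faces $\theta=0,1$ contribute $\pm(o_{w'}(\sigma)-o_w(\sigma))$, and $\partial\sigma\times I^2$ contributes $\pm(\delta a)(\sigma)$, with signs depending only on $n$. This proves \eqref{move}. By Step 2, finitely many such modifications give an admissible $w$ with $o_w=0$.

\smallskip
\emph{Step 4: removal of the remaining zeros.}
Let $o_w=0$, and let $\rho$ be an open $(n-1)$-simplex. The set of $y\in\bar\rho$ with $w(y)\notin E_y$ is compact and misses $\partial\rho$. So it lies in the interior of a smaller closed $(n-1)$-simplex $Q\subset\rho$. Fix $y_0\in Q$. Triviality of $E$ over $\rho$ gives a homeomorphism $(y,v)\mapsto(y,\Phi_y(v))$ from $\rho\times E_{y_0}$ onto the part of $E$ over $\rho$, with $\Phi_{y_0}={\rm id}$. Define
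\[
\lambda:\partial Q\to E_{y_0},\qquad\lambda(y)=\Phi_y^{-1}(w(y)).
\]

Let $\sigma$ be the graph of $f_i$ over $\rho$. For $\theta\in I$ put $y_\theta=y_0+\theta(y-y_0)$, and consider
\[
(y,t)\mapsto h\bigl(f_i(y_\theta),\Phi_{y_\theta}(\lambda(y)),t\bigr)\qquad\text{on }\partial(Q\times I).
\]
This is well defined and continuous, because $h$ ignores its second argument when $t=0,1$. It has no zeros, so its degree is independent of $\theta$. At $\theta=1$ the degree is $\pm o_w(\sigma)=0$. At $\theta=0$ it is the linking number of $\lambda$ with $C(f_i(y_0))$.

All linking numbers of $\lambda$ therefore vanish. By Lemma \ref{lem:link}, $\lambda$ extends to a continuous $\bar\lambda:Q\to E_{y_0}$. Replace $w$ on $Q$ by $y\mapsto\Phi_y(\bar\lambda(y))$. The new map is continuous and satisfies $w(y)\in E_y$ on $\bar\rho$. Doing this for every $\rho$ finishes the proof.
\end{proof}

To keep the orders $p$ and $q$ fixed, we shall produce the required perturbation with additional unknowns. For this we need a variant of the universal approximation theorem \cite{C89,P99} that is uniform on the whole orthant.

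\begin{lemma}\label{lem:ridge}
Let $\alpha,\varepsilon>0$, and let $g:\R^n_+\to\R^n$ be continuous with compact support. There are $k\ge0$, vectors $a_j,c_j\in\R^n$ and numbers $\beta_j$ such that
\[
\Bigl\|g(y)-\sum_{j=1}^kc_j(\beta_j-a_j^\top y)_+^\alpha\Bigr\|<\varepsilon\qquad\text{for all }y\in\R^n_+.
\]
\end{lemma}

\begin{proof}
Let $C_0$ be the space of continuous functions on $\R^n_+$ that vanish at infinity, with the supremum norm. Let $V\subset C_0$ be the closed span of the functions $(\beta-a^\top y)_+^\alpha$, where $\beta\ge0$ and $a$ has positive entries. Such a function has norm $\beta^\alpha$ and depends continuously on $\beta$. Hence the integral on the left of
\[
\int_0^\infty e^{-\beta}(\beta-a^\top y)_+^\alpha\,d\beta=e^{-a^\top y}\int_0^\infty e^{-s}s^\alpha\,ds
\]
converges in $C_0$, and $e^{-a^\top y}\in V$. These exponentials span an algebra that separates points and vanishes nowhere. By the Stone--Weierstrass theorem, $V=C_0$. Apply this to each component of $g$.
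\end{proof}

We are now ready for the main theorem.

\begin{theorem}\label{thm:main}
Let $p>q\ge2$ with $p$ odd, and let $\cA\in\T_{p,n}$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\cA$ is essential;
\item[\rm(b)] $\cA\oplus k\cL_2$ is $q$-solvable for every $k\ge0$.
\end{enumerate}
If $n\ge4$, they are also equivalent to:
\begin{enumerate}
\item[\rm(c)] $\cA^{\langle k\rangle}$ is $q'$-solvable for every $k\ge0$ and every $q'$ with $2\le q'<p+2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:stable} and Theorem \ref{thm:exist}, (a) implies (b) and (c). For a singular $\cA$, both (b) and (c) fail at $k=0$. So let $\cA$ be nonsingular and not essential.

\smallskip
\emph{Failure of {\rm(c)}.} Let $n\ge4$, and take $b$ and $w$ from Proposition \ref{prop:key}. Since $s^2z+sw(y)-b=(1+s)^2G_w(y,z,s/(1+s))$, we have
\begin{equation}\label{quad}
s^2z+sw(y)\ne b\qquad\text{for all }(y,z)\in\Gamma(\cA),\ s\ge0.
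\end{equation}
The map $G_w$ is bounded away from zero on the compact set $\Gamma(\cA)\times I$. So \eqref{quad} persists under uniformly small changes of $w$.

Polynomials in $y_1^2,\dots,y_n^2$ are dense in the continuous functions on $\Delta$. Multiplying their terms by powers of $\|y\|^2$ makes them homogeneous of any sufficiently large even degree. We may therefore assume that $w(y)=\cB y^\ell$ with $\cB\in\T_{\ell+1,n}$ and $\ell\ge d/2$. Let $k=\ell-d/2$, so that $\cA^{\langle k\rangle}$ has order $2\ell+1$. For $x=ru$ with $r\ge0$ and $\|u\|=1$, \eqref{quad} gives
\[
\cA^{\langle k\rangle}x^{2\ell}+\cB|x|^\ell=r^{2\ell}\cA u^d+r^\ell w(|u|)\ne b.
\]
Thus $\cA^{\langle k\rangle}$ is not $(\ell+1)$-solvable.

\smallskip
\emph{Failure of {\rm(b)}.} By Proposition \ref{prop:stable}, we may replace $\cA$ by $\cA\oplus2\cL_2$ and so assume $n\ge4$. Take $b$ and $w$ as in \eqref{quad}, and define $g_0(ry)=r^{d/2}w(y)$ for $r\ge0$ and $y\in\Delta$. Then $g_0$ is continuous on $\R^n_+$, and $\cA x^d+g_0(|x|)\ne b$ for all $x$.

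Choose $R$ such that $\|\cA x^d\|\ge\|g_0(|x|)\|+\|b\|+1$ for $\|x\|\ge R$. Let $g=\chi g_0$, where $\chi:\R^n_+\to I$ is continuous, has compact support, and equals $1$ for $\|y\|\le R$. Then there is $\varepsilon>0$ with
\begin{equation}\label{gap}
\|\cA x^d+g(|x|)-b\|\ge\varepsilon\qquad\text{for all }x\in\R^n.
\end{equation}
Apply Lemma \ref{lem:ridge} with $\alpha=(q-1)/d$ to the map $y\mapsto g(y^{[1/(q-1)]})$. We obtain
\begin{equation}\label{approx}
\Bigl\|g(|x|)-\sum_{j=1}^kc_j\bigl(\beta_j-a_j^\top|x|^{[q-1]}\bigr)_+^{(q-1)/d}\Bigr\|<\varepsilon\qquad\text{for all }x\in\R^n.
\end{equation}
Consider the following system in the unknowns $(x,\xi_1,\eta_1,\dots,\xi_k,\eta_k)\in\R^{n+2k}$:
\begin{equation}\label{big}
\begin{aligned}
\cA x^d+\sum_{j=1}^kc_j|\xi_j|^{q-1}&=b,\\
(\xi_j^2+\eta_j^2)^{(d-2)/2}(\xi_j^2-\eta_j^2)+a_j^\top|x|^{[q-1]}&=\beta_j\qquad(1\le j\le k),\\
2(\xi_j^2+\eta_j^2)^{(d-2)/2}\,\xi_j\eta_j&=0\qquad\ \,(1\le j\le k).
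\end{aligned}
\end{equation}
It has the form \eqref{tave}, with leading tensor $\cA\oplus k\cL_2$ and an absolute value term of order $q$. The third line forces $\xi_j\eta_j=0$. The second then reads $\xi_j^d-\eta_j^d=\beta_j-a_j^\top|x|^{[q-1]}$. As $d$ is even, it follows that
\[
|\xi_j|^d=\bigl(\beta_j-a_j^\top|x|^{[q-1]}\bigr)_+.
\]
Substituting this in the first line contradicts \eqref{gap} and \eqref{approx}. So \eqref{big} has no solution, and $\cA\oplus k\cL_2$ is not $q$-solvable.
\end{proof}

Combining Theorem \ref{thm:main} with Proposition \ref{prop:tests} gives an explicit form of the criterion.

\begin{corollary}
Let $p>q\ge2$ with $p$ odd, and let $n\ge2$. For almost every nonsingular $\cA\in\T_{p,n}$, the following holds. If $n$ is even, statement {\rm(b)} is equivalent to $\deg\cA\ne0$. If $n$ is odd, it is equivalent to the number of real solutions of $\cA x^d=v$ being congruent to $2$ modulo $4$, where $v\ne0$ is any regular value.
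\end{corollary}

\section{Existence of nonnegative solutions}\label{sec:orthant}
When $p<q$, the leading term $\cB|x|^{q-1}$ factors on the unit sphere through the contractible set $\Delta$, so the method of Section \ref{sec:exist} does not apply. We use instead the degree on the orthant $K=\R^n_+$. It can change under a homotopy, but B\'ezout's theorem limits the change.

Let $\cC\in\T_{m+1,n}$ be \emph{$K$-nonsingular}, that is, $\cC x^m\ne0$ for $x\in K\setminus\{0\}$. Let $K_R=\{x\in K:\|x\|\le R\}$. If $\cC x^m\ne v$ on $\partial K$, we write $\nu(\cC,v)$ for the degree of $x\mapsto\cC x^m-v$ on $K_R$, with $R$ large.

\begin{theorem}\label{thm:orthant}
Let $n\ge2$, $p\ne q$ and $m=\max\{p,q\}-1$. Let $\cC$ be the tensor of higher order in \eqref{tave}. Suppose that $\cC$ is $K$-nonsingular and that, for some $v$,
\begin{equation}\label{large}
|\nu(\cC,v)|>n^2m^{n-2}.
\end{equation}
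Then \eqref{tave} has a nonnegative solution for every choice of the other tensor and of $b$. The set $\SOL(\cA,\cB,b)$ is compact if $p<q$, and also if $p>q$ and $\cA$ is nonsingular.
\end{theorem}

\begin{proof}
In the two stated cases the leading term vanishes only at the origin, which gives compactness. On $K$, the left side of \eqref{tave} is $L+M$, where $L(x)=\cC x^m$ and $M$ is a homogeneous polynomial map of degree $m'<m$. The map $L+M$ is proper on $K$, so its image is closed. It therefore suffices to treat almost every $b$. Consider on $K\times I$ the homotopies
\[
G_1(x,\theta)=L(x)+\theta M(x)-b,\qquad G_2(x,\theta)=L(x)-(1-\theta)b-\theta v.
\]
They agree at $\theta=0$, and all their zeros satisfy $\|x\|<R$ for some $R$. Note that $v\ne0$, since $0\in L(\partial K)$.

By Sard's theorem, almost every $b$ has the following two properties. It lies outside $\R v\cup L(\partial K)\cup(L+M)(\partial K)$. For every relatively open proper face $\Lambda$ of $K$, it is a regular value of the maps $L+\theta M$ and $(L-\theta v)/(1-\theta)$ on $\Lambda\times(0,1)$. For such $b$, each zero of $G_i$ on $\partial K\times I$ lies in $\Lambda\times(0,1)$ for one of the $n$ open facets $\Lambda$, and is a nondegenerate zero of the restriction of $G_i$ to that set. The total degree of $G_i$ on $\partial(K_R\times I)$ is zero. Hence the degrees of $G_i(\cdot,0)$ and $G_i(\cdot,1)$ on $K_R$ differ by at most the number of these zeros.

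Fix an open facet, and write its points as $x=ru$, where $r>0$ and the entries of $u$ sum to one. Thus $u$ has $n-2$ free coordinates. For the first homotopy,
\[
r^{-m}G_1=L(u)+\alpha M(u)-\beta b,\qquad(\alpha,\beta)=(\theta r^{m'-m},r^{-m}).
\]
The map $(r,\theta)\mapsto(\alpha,\beta)$ is a diffeomorphism onto its image. Projecting along $b$ eliminates $\beta$. The zeros then give distinct nondegenerate solutions of $n-1$ polynomial equations, each of degree at most $m$ in $u$ and at most one in $\alpha$. By the multihomogeneous B\'ezout theorem \cite{MS87}, such a system has at most $(n-1)m^{n-2}$ isolated complex solutions.

For the second homotopy,
\[
r^{-m}G_2=L(u)-\alpha b-\beta v,\qquad(\alpha,\beta)=((1-\theta)r^{-m},\theta r^{-m}),
\]
and this change of variables is again a diffeomorphism onto its image. Projecting along the plane spanned by $b$ and $v$ leaves $n-2$ equations of degree at most $m$ in $u$. So there are at most $m^{n-2}$ zeros. Both bounds also hold for $n=2$, where $u$ is a single point.

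Summing over the $n$ facets gives
\[
|\deg(L+M-b,K_R)-\nu(\cC,v)|\le n^2m^{n-2}.
\]
By \eqref{large}, $\deg(L+M-b,K_R)\ne0$, so $L+M-b$ has a zero in $K$.
\end{proof}

It remains to show that \eqref{large} can be satisfied.

\begin{proposition}\label{prop:grid}
For all $m,n\ge2$ there are a $K$-nonsingular $\cC\in\T_{m+1,n}$ and a vector $v\in\{\be_n,-\be_n\}$ such that $|\nu(\cC,v)|\ge m^{n-1}/(2n)$.
\end{proposition}

\begin{proof}
For $j\in\Z$, let $N_j$ be the number of points of $\{1,\dots,m\}^{n-1}$ with coordinate sum $j$. This sequence is a convolution of nonnegative symmetric unimodal sequences, so it is unimodal \cite{S89}. Its sum is $m^{n-1}$, and it has $(n-1)(m-1)+1\le n(m-1)$ nonzero terms. Choose $a\in\Z$ so that $N_{a+1},\dots,N_{a+m-1}$ are its $m-1$ largest terms. Their sum is at least $m^{n-1}/n$.

On $K\setminus\{0\}$ use the coordinates $r=x_1+\dots+x_n$ and $t_i=nm\,x_i/r$ for $i<n$. Define forms of degree $m$ in $x$ by
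\[
L_i=r^m\prod_{l=1}^m(t_i-l)\quad(i<n),\qquad L_n=r^m\prod_{l=1}^m\Bigl(t_1+\dots+t_{n-1}-a-l+\tfrac12\Bigr),
\]
and let $\cC x^m=(L_1,\dots,L_n)^\top$. The common zeros of $L_1,\dots,L_{n-1}$ in $K\setminus\{0\}$ are the rays with $t\in\{1,\dots,m\}^{n-1}$. These rays lie in the interior of $K$, and $L_n$ does not vanish on them. So $\cC$ is $K$-nonsingular, and each ray contains exactly one point with $\cC x^m\in\{\be_n,-\be_n\}$.

At such a point the Jacobian matrix with respect to $(t,r)$ is triangular. Up to a common sign, the sign of its determinant is $(-1)^j\,{\rm sign}\,L_n$, where $j=\sum_it_i$. The sign of $L_n$ alternates for $a\le j\le a+m$, and is constant for $j\le a$ and for $j\ge a+m$. Therefore
\[
\pm\bigl(\nu(\cC,\be_n)+\nu(\cC,-\be_n)\bigr)=\sum_{i\ge0}(-1)^iN_{a-i}+\sum_{j=a+1}^{a+m-1}N_j+\sum_{i\ge0}(-1)^iN_{a+m+i}.
\]
The outer sums are alternating sums of nonincreasing nonnegative sequences, so they are nonnegative. The right side is thus at least $m^{n-1}/n$, and the claim follows.
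\end{proof}

We have $m^{n-1}/(2n)>n^2m^{n-2}$ when $m>2n^3$. Moreover, $K$-nonsingularity and the value $\nu(\cC,v)$ are unchanged by small perturbations of $\cC$. This gives the following result for $p<q$.

\begin{corollary}\label{cor:pq}
Let $n\ge2$ and $q\ge2n^3+2$. There is a nonempty open set of tensors $\cB\in\T_{q,n}$ such that $\SOL(\cA,\cB,b)$ is nonempty and compact for all $2\le p<q$, all $\cA\in\T_{p,n}$ and all $b\in\R^n$.
\end{corollary}

The same construction shows that Theorem \ref{thm:main} cannot be stated with $k=0$ alone.

\begin{example}\label{ex:sharp}
Let $n\ge2$ and $m>2^{n-1}n^3$. Take $\cC$ and $v$ from Proposition \ref{prop:grid}, and define $\cA\in\T_{2m+1,n}$ by $\cA x^{2m}=\cC(x^{[2]})^m$. This tensor is nonsingular. It is not essential, because $\Gamma(\cA)$ is a single graph over $\Delta$ and hence contractible. On the other hand, $x\mapsto x^{[2]}$ is a homeomorphism of $K$, so
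\[
|\nu(\cA,v)|=|\nu(\cC,v)|>n^2(2m)^{n-2}.
\]
By Theorem \ref{thm:orthant}, $\cA$ is $q$-solvable for every $q\le2m$.

The map of each lift of $\cA$ is the map of $\cA$ composed with a radial homeomorphism, so it has the same value of $\nu$. For $n=2$ the bound in \eqref{large} is $4$ in every order. In that dimension $\cA$ therefore satisfies statement (c) of Theorem \ref{thm:main} but not statement (a).
\end{example}

\section{Conclusions}\label{sec:concl}
We extended the existence theorem of \cite{LYHQ} from ${\rm H}^+$-tensors of even order to essential tensors of any order, including tensors of Brouwer degree zero. In even order the condition is necessary. In odd order it is necessary once the conclusion is required to persist under direct sums with $\cL_2$ or, for $n\ge4$, under lifts. We also obtained an existence theorem for $p<q$.

Three questions remain. We do not know whether statements (a) and (c) of Theorem \ref{thm:main} are equivalent for $n=3$. Our proofs give no bound on the number $k$ at which solvability fails for a tensor that is not essential. Finally, for $p<q$ we have only a sufficient condition, and we have not determined the least order $q$ for which the conclusion of Corollary \ref{cor:pq} holds.

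\begin{thebibliography}{99}
\bibitem{BNM22} Beik, F.P.A., Najafi-Kalyani, M., Mollahasani, S.: On the solvability of tensor absolute value equations. Bull. Malays. Math. Sci. Soc. \textbf{45} (2022)
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
\bibitem{C89} Cybenko, G.: Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems \textbf{2}, 303--314 (1989)
\bibitem{DZCQ18} Du, S., Zhang, L., Chen, C., Qi, L.: Tensor absolute value equations. Sci. China Math. \textbf{61}, 1695--1710 (2018)
\bibitem{FK15} Franek, P., Kr\v{c}\'al, M.: Robust satisfiability of systems of equations. J. ACM \textbf{62} (2015). arXiv:1402.0858
\bibitem{GS19} Gowda, M.S., Sossa, D.: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math. Program. \textbf{177}, 149--171 (2019)
\bibitem{H24} Hlad\'{\i}k, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.: An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319
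\bibitem{JL21} Jiang, Z., Li, J.: Solving tensor absolute value equation. Appl. Numer. Math. \textbf{170} (2021)
\bibitem{K79} Khovanskii, A.G.: Index of a polynomial vector field. Funct. Anal. Appl. \textbf{13}, 38--45 (1979)
\bibitem{LYHQ} Ling, C., Yan, W., He, H., Qi, L.: Further study on tensor absolute value equations. arXiv:1810.05872
\bibitem{MM06} Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. \textbf{419}, 359--367 (2006)
\bibitem{M65} Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
\bibitem{MS87} Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. \textbf{24}, 101--113 (1987)
\bibitem{P99} Pinkus, A.: Approximation theory of the MLP model in neural networks. Acta Numer. \textbf{8}, 143--195 (1999)
\bibitem{R04} Rohn, J.: A theorem of the alternatives for the equation $Ax+B|x|=b$. Linear Multilinear Algebra \textbf{52}, 421--426 (2004)
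\bibitem{S66} Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
\bibitem{S89} Stanley, R.P.: Log-concave and unimodal sequences in algebra, combinatorics, and geometry. Ann. New York Acad. Sci. \textbf{576}, 500--535 (1989)
\bibitem{V14} Vassiliev, V.A.: Homology groups of spaces of non-resultant quadratic polynomial systems in $\R^3$. arXiv:1412.8194
\bibitem{YLLH} Yan, W., Ling, C., Ling, L., He, H.: Generalized tensor equations with leading structured tensors. arXiv:1810.05870
\bibitem{ZLF23} Zhou, A., Liu, K., Fan, J.: Semidefinite relaxation methods for tensor absolute value equations. SIAM J. Matrix Anal. Appl. \textbf{44}(4) (2023)
\end{thebibliography}

\end{document}
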